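\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[A short consistency proof for infinite-server networks]
{A short consistency proof for the moment estimator of an
infinite-server queueing network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gupta, Mandjes, Ravner and Wang estimate the routing matrix $Q$ and the
arrival rates of an infinite-server network from queue lengths recorded at
Poisson times. Their main theorem asserts strong consistency, provided that
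a certain matrix is invertible. We give a short, self-contained proof for
the same estimator, and show that the proviso always holds. The proof rests
on two observations. The means and lag-one covariances determine a matrix
$K$ with $Q(I-DK)=I-K$, where $D$ is known and diagonal. Moreover, the
sampling times cut the input of the network into i.i.d.\ blocks.

\medskip\noindent
{\sc Keywords.} Infinite-server queues $\circ$ moment estimation $\circ$
strong consistency
\end{abstract}

\maketitle

\section{Introduction}

Performance analysis starts from the parameters of a queueing model and
derives the behavior of its queues. Statistical inference has to go the
other way, often from very partial data; see \cite{ANT} for a survey. In a
network, for instance, one may be able to count the customers at each
station without ever seeing one of them move.

Gupta, Mandjes, Ravner and Wang \cite{GMRW} study this problem for
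infinite-server stations observed at Poisson times. For known service-time
distributions, they estimate the routing matrix and the arrival rates by
matching means and lag-one cross-moments. Their main result
\cite[Theorem~1]{GMRW} is that the estimator converges almost surely to the
true parameter, provided that a matrix $\Omega_1$ built from the true
moments is invertible.

\medskip

The contribution of this note is a simpler proof, which does not need the
condition on $\Omega_1$. The proof in \cite{GMRW}, the only earlier one we
know of, has three parts, and we replace them as follows.
\begin{itemize}
\item[$\circ$] {\it Moments.} In \cite{GMRW} the cross-moments are obtained
from the product-form stationary law and the excess-life distributions,
with separate calculations for old and new customers. We follow a single
customer and integrate one probability along its path.
\item[$\circ$] {\it Inversion.} Two terms in the moment equations of
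\cite{GMRW} cancel. What remains is $Q(I-DK)=I-K$, and this relation itself
forces $I-DK$ to be invertible.
\item[$\circ$] {\it Convergence.} In \cite{GMRW} the network is dominated
by an M/G/$\infty$ queue, whose ergodicity is combined with a theorem on
randomly sampled processes. We write the observations as a function of an
i.i.d.\ sequence.
\end{itemize}
The last change also fills a gap. Step~(ii) of the proof in \cite{GMRW}
identifies the limits of the per-station averages from domination and
stationarity. These two properties do not suffice, as one sees from a
sequence that repeats a single coin toss forever. From outside this note we
use only basic properties of Poisson processes and Birkhoff's theorem for
an i.i.d.\ sequence.

\medskip

The ingredients have a history. The estimator, the first-step equation for
the matrix $P$ below, and the final continuity argument come from
\cite{GMRW}. Describing an infinite-server network by a Poisson process of
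customer paths, and reading off the dependence between queue lengths from
it, is classical; see Massey and Whitt \cite{MW}. Writing a stationary
queue as a function of its past input is a standard device that goes back
to Loynes \cite{Loynes}.

Related inversions appear in other models. For a fixed population of
discrete-time Markov chains, Van der Plas \cite{VdP} proves strong
consistency of a least-squares estimator based on aggregate counts, and
Bernstein and Sheldon \cite{BS} obtain a simpler estimator from the
centered lag-one covariance, which is also the quantity we use. Edelmann
and Wichelhaus \cite{EW} use cross-covariances of arrivals and departures
in discrete-time infinite-server networks. For single-server networks
observed end to end, Glynn and Mandjes \cite[Lemma~1]{GM} deduce
invertibility from a first-step equation with a diagonal right-hand side,
as we do in Lemma~\ref{L1}.

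\medskip

We set up the model in Section~\ref{sec:model} and compute its moments in
Section~\ref{sec:mom}. Section~\ref{sec:method} recalls the estimator and
proves the theorem, and Section~\ref{sec:concl} comments on unknown service
rates.

\section{Model and objectives}\label{sec:model}

The network has $n$ stations, each with infinitely many servers. All
arrival streams, service times and routing decisions are independent.
\begin{itemize}
\item[$\circ$] {\it Arrivals.} Customers enter the network at station $i$
in a Poisson stream of rate $\lambda_i\geqslant0$.
\item[$\circ$] {\it Service.} The length of a visit to station $i$ is
distributed as $G_i\geqslant0$.
\item[$\circ$] {\it Routing.} After a visit to $i$, a customer moves to $j$
with probability $q_{ij}$, where $j=i$ is allowed, and leaves with
probability $q_{i0}:=1-\sum_{j=1}^nq_{ij}$. We put $Q:=(q_{ij})_{i,j=1}^n$.
\end{itemize}
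We work under the two assumptions of \cite{GMRW}. Here `reached' means
reached in zero or more transitions of positive probability.

\begin{assumption}\label{A1}
Every station can be reached from a station $i$ with $\lambda_i>0$, and
from every station a station $i$ with $q_{i0}>0$ can be reached.
\end{assumption}

\begin{assumption}\label{A2}
The means $g_i:=\E[G_i]$ satisfy $0<g_i<\infty$.
\end{assumption}

Let $\bar\lambda:=\sum_i\lambda_i$. By Assumption~\ref{A1} the row sums of
$Q^n$ are below one. Hence a customer makes finitely many visits, on
average $\lambda_i^{\rm eff}/\bar\lambda$ of them to station $i$, where
\begin{equation}\label{eq:loads}
{\bs\lambda}^{\rm eff}:=(I-Q^\top)^{-1}{\bs\lambda};
\qquad\text{we also put}\quad \varrho_i:=\lambda_i^{\rm eff}g_i .
\end{equation}
Since ${\bs\lambda}^{\rm eff}=\sum_{k\geqslant0}(Q^\top)^k{\bs\lambda}$, the
assumptions give $0<\varrho_i<\infty$.

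The {\it path} $X$ of a customer records the station $X(s)$ that it
occupies $s$ time units after entering. Visits are left-closed, right-open
intervals, and $X(s)=0$ before entry and after departure. The stationary
network is the one fed by arrivals on all of $\mathbb R$. By superposition
and marking \cite[Chs.~2 and~5]{King}, the pairs $(u,X)$ of arrival times
and paths form a Poisson process $\Pi$ with intensity
$\nu:=\bar\lambda\,\dd u\otimes\PP(X\in\cdot\,)$. The queue-length vector
${\bs M}(t)$ has entries
\[
M_i(t)=\Pi(E_{i,t}),\qquad E_{i,t}:=\{(u,X):X(t-u)=i\}.
\]

We observe ${\bs M}_k:={\bs M}(S_k)$ for $k=1,\ldots,m$. Here $S_0=0$, and
the gaps $\tau_k=S_k-S_{k-1}$ are i.i.d.\ exponential with rate $\beta>0$,
independent of $\Pi$. The aim is to recover $(Q,{\bs\lambda})$ when $\beta$
and the laws of the $G_i$ are known. In particular we know the diagonal
matrices $D$ and $R$ with entries
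\[
D_{ii}:=\E\big[e^{-\beta G_i}\big],\qquad
R_{ii}:=\frac{1-D_{ii}}{\beta g_i}.
\]
Assumption~\ref{A2} gives $D_{ii}<1$, so $I-D$ and $R$ are invertible.

\section{Moments of the network population}\label{sec:mom}

In this section we compute $\E[{\bs M}(0)]$ and
$\E[{\bs M}(0){\bs M}(T)^\top]$, where $T$ is an independent exponential
time with rate $\beta$.

\subsection{Auxiliary results}
Let $P_{ij}$ be the probability that a customer who starts a visit to $i$
is at $j$ a time $T$ later, and put $K:=I-QP$. Consider a customer at $i$
whose visit has $x$ time units to go. With probability $1-e^{-\beta x}$ the
visit outlasts $T$. Otherwise the customer is routed, and what is left of
$T$ is again exponential. So a time $T$ later this customer is at $j$ with
probability
\begin{equation}\label{eq:one}
(1-e^{-\beta x})\,\delta_{ij}+e^{-\beta x}(QP)_{ij}
=\delta_{ij}-e^{-\beta x}K_{ij}.
\end{equation}
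Averaging over $x=G_i$ gives $P=I-DK$, and therefore
\begin{equation}\label{eq:key}
Q\,(I-DK)=I-K.
\end{equation}
We record what this relation means for arbitrary matrices.

\begin{lemma}\label{L1}
Real $n\times n$ matrices $Q$ and $K$ satisfy \eqref{eq:key} if and only if
$I-DQ$ is invertible and $K=I-QP$ with $P=(I-DQ)^{-1}(I-D)$. In that case
$I-DK$ equals $P$ and is invertible.
\end{lemma}

\begin{proof}
If \eqref{eq:key} holds, then
\[
(I-DQ)(I-DK)=I-DK-D(I-K)=I-D.
\]
So both factors on the left are invertible, $I-DK=P$, and \eqref{eq:key}
reads $K=I-QP$. Conversely, the formulas for $P$ and $K$ give
$P=I-D+DQP=I-DK$, so that $QP=I-K$ is \eqref{eq:key}.
\end{proof}

\subsection{The cross-moments}
The mean time that a customer spends at $i$ is
$g_i\lambda_i^{\rm eff}/\bar\lambda$, so
$\E[M_i(t)]=\nu(E_{i,t})=\varrho_i$. Poisson counts with finite means
satisfy ${\rm Cov}(\Pi(E),\Pi(E'))=\nu(E\cap E')$, because the counts of
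$E\cap E'$, $E\setminus E'$ and $E'\setminus E$ are independent.
Conditioning on $T$, we get
\[
\E[M_i(0)M_j(T)]=\varrho_i\varrho_j+
\bar\lambda\,\E\int_0^\infty{\bf 1}\{X(s)=i,\ X(s+T)=j\}\,\dd s .
\]
Split the integral over the visits to $i$, and within each visit change
the variable from $s$ to the remaining service time $x$. Given the path up
to the end of that visit, the event $X(s+T)=j$ has probability
\eqref{eq:one}. Hence, given that the $k$-th visit is to $i$, its mean
contribution is
\[
\E\int_0^{G_i}\big(\delta_{ij}-e^{-\beta x}K_{ij}\big)\,\dd x
=g_i\,(I-RK)_{ij}.
\]
Summing over $k$ multiplies this by the mean number
$\lambda_i^{\rm eff}/\bar\lambda$ of visits to $i$. This proves the
following.

\begin{proposition}\label{P1}
We have $\E[{\bs M}(0)]={\bs\varrho}$ and
\begin{equation}\label{eq:cross}
\E[{\bs M}(0){\bs M}(T)^\top]
={\bs\varrho}{\bs\varrho}^\top+\diag\{{\bs\varrho}\}\,(I-RK),
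\end{equation}
where $K$ satisfies \eqref{eq:key}.
\end{proposition}

\section{The moment estimator and its consistency}\label{sec:method}

From now on ${\bs\theta}_0=(Q_0,{\bs\lambda}_0)$ is the true parameter, and
$({\bs a}_0,A_0)$ is the pair of its moments from Proposition~\ref{P1}. As
in \cite{GMRW}, ${\bs\theta}_0$ belongs to the set $\Theta$ of pairs
$(Q,{\bs\lambda})$ with $Q$ substochastic and
${\bs\lambda}\in[0,\Lambda]^n$, for a given $\Lambda<\infty$.

\subsection{Estimator}
For $m\geqslant2$ the empirical moments are
\[
{\bs a}_m:=\frac1m\sum_{k=1}^m{\bs M}_k,\qquad
A_m:=\frac1{m-1}\sum_{k=1}^{m-1}{\bs M}_k{\bs M}_{k+1}^\top .
\]
The moment equations of \cite[(8), (13), (14)]{GMRW} are
\begin{equation}\label{eq:ME}
{\bs a}={\bs\varrho},\qquad
A=\big({\bs\varrho}{\bs\varrho}^\top+\diag\{{\bs\varrho}\}\big)(I-R+RQP)
+\beta^{-1}{\bs\varrho}\,{\bs\lambda}^\top P,
\end{equation}
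with ${\bs\varrho}$ as in \eqref{eq:loads} and $P=(I-DQ)^{-1}(I-D)$. The
unknown $(Q,{\bs\lambda})$ may be any real pair for which $I-Q$ and $I-DQ$
are invertible. Let $\tilde{\bs\theta}_m$ be the solution for
$({\bs a},A)=({\bs a}_m,A_m)$, defined arbitrarily if there is no unique
solution. The estimator $\hat{\bs\theta}_m$ is its image under the
truncation
\begin{equation}\label{eq:trunc}
\lambda_i\mapsto\min\{(\lambda_i)_+,\Lambda\},\qquad
q_{ij}\mapsto\frac{(q_{ij})_+}{\max\{1,\sum_{k=1}^n(q_{ik})_+\}},
\end{equation}
where $x_+:=\max\{x,0\}$. This map is continuous and fixes every point of
$\Theta$.

\subsection{Identifiability}
Take any pair $(Q,{\bs\lambda})$ as above, and put $K=I-QP$.
Lemma~\ref{L1} gives $(I-Q)P=(I-DK)-(I-K)=(I-D)K$, so
\[
\beta^{-1}{\bs\lambda}^\top P
=\beta^{-1}({\bs\lambda}^{\rm eff})^\top(I-D)K={\bs\varrho}^\top RK .
\]
Since $I-R+RQP=I-RK$, the two terms ${\bs\varrho}{\bs\varrho}^\top RK$ in
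\eqref{eq:ME} cancel, and the second equation becomes
$A={\bs\varrho}{\bs\varrho}^\top+\diag\{{\bs\varrho}\}(I-RK)$, in agreement
with \eqref{eq:cross}. If ${\bs a}$ has positive entries, \eqref{eq:ME}
therefore says precisely that ${\bs\varrho}={\bs a}$ and that $I-QP$ equals
\begin{equation}\label{eq:K}
K=K({\bs a},A):=R^{-1}\Big(I-\diag\{{\bs a}\}^{-1}
\big(A-{\bs a}{\bs a}^\top\big)\Big).
\end{equation}
By Lemma~\ref{L1} and \eqref{eq:loads}, the only possible solution is
\begin{equation}\label{eq:sol}
Q=(I-K)(I-DK)^{-1},\qquad
{\bs\lambda}=(I-Q^\top)\diag\{{\bs g}\}^{-1}{\bs a},
\end{equation}
and this is a solution whenever $I-DK$ and the resulting $I-Q$ are
invertible.

At the true moments, ${\bs a}_0$ has positive entries, and
Proposition~\ref{P1} shows that $Q_0$ and $K({\bs a}_0,A_0)$ satisfy
\eqref{eq:key}. So $I-DK$ is invertible by Lemma~\ref{L1}, and
\eqref{eq:sol} returns ${\bs\theta}_0$, for which $I-Q_0$ is invertible.
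Positivity and invertibility are open conditions, which yields the next
result.

\begin{proposition}\label{P2}
For every $({\bs a},A)$ in a neighborhood of $({\bs a}_0,A_0)$, the
equations \eqref{eq:ME} have exactly one solution. It is given by
\eqref{eq:K}--\eqref{eq:sol}, is continuous in $({\bs a},A)$, and equals
${\bs\theta}_0$ at $({\bs a}_0,A_0)$.
\end{proposition}

\subsection{Consistency}
We use Birkhoff's ergodic theorem for the shift of an i.i.d.\ sequence
\cite[\S\S24 and~36]{Bill}. If $(\xi_k)_{k\in\mathbb Z}$ is i.i.d.\ and
$Y_k=f((\xi_{k+\ell})_{\ell\in\mathbb Z})$, with $f$ measurable and
$\E|Y_0|<\infty$, then $m^{-1}\sum_{k=1}^mY_k\to\E[Y_0]$ almost surely.

\begin{theorem}\label{thm}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\beta>0$. With
probability one, the moment equations have exactly one solution for all
large $m$, and $\hat{\bs\theta}_m\to{\bs\theta}_0$ as $m\to\infty$.
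\end{theorem}

\begin{proof}
We cut the input at the sampling times and then average.
\begin{enumerate}
\item[(i)] Extend the i.i.d.\ gaps $\tau_k=S_k-S_{k-1}$ to all
$k\in\mathbb Z$, independently of $\Pi$ and keeping $S_0=0$. Let the block
$\xi_k$ consist of $\tau_k$ and the finite list of pairs $(u-S_{k-1},X)$
of the customers with arrival time $u\in(S_{k-1},S_k]$. Given all the gaps,
the lists come from disjoint parts of the time-homogeneous Poisson process
$\Pi$. They are thus independent, and the law of each depends only on its
own gap. Hence the blocks are i.i.d.

\item[(ii)] A customer listed as $(w,X)$ in block $\ell\leqslant k$ has
location $X(\tau_\ell+\cdots+\tau_k-w)$ at time $S_k$, and later customers
have not yet arrived. Counting gives
${\bs M}_k=f(\xi_k,\xi_{k-1},\ldots)$ for a measurable $f$ that does not
depend on $k$. By Proposition~\ref{P1}, the nonnegative arrays ${\bs M}_0$
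and ${\bs M}_0{\bs M}_1^\top$ have the finite means ${\bs a}_0$ and $A_0$.
Birkhoff's theorem, applied to the entries of ${\bs M}_k$ and
${\bs M}_k{\bs M}_{k+1}^\top$, shows that
$({\bs a}_m,A_m)\to({\bs a}_0,A_0)$ almost surely.

\item[(iii)] By Proposition~\ref{P2}, the solution $\tilde{\bs\theta}_m$
then exists and is unique for all large $m$, and it tends to
${\bs\theta}_0$. The truncation \eqref{eq:trunc} is continuous and fixes
${\bs\theta}_0$, so $\hat{\bs\theta}_m\to{\bs\theta}_0$. \qedhere
\end{enumerate}
\end{proof}

Theorem~\ref{thm} is \cite[Theorem~1]{GMRW} without the hypothesis on
$\Omega_1$. The following remarks are not needed for its proof.

\begin{remark}
The omitted hypothesis always holds. Put $\Xi:=(I-D)^{-1}$ and
$\Phi:={\bs a}{\bs a}^\top+\diag\{{\bs a}\}$. In our notation, the solution
is written in \cite[\S4.2]{GMRW} as $Q=\Omega_1^{-1}\Omega_2$, where
\begin{align*}
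\Omega_1&=\big((\Phi-A)D-\Phi R+{\bs a}{\bs a}^\top R\big)\,\Xi
=-\diag\{{\bs a}\}\,R\,(I-KD)\,\Xi,\\
\Omega_2&=\big(\Phi-A-\Phi R+{\bs a}{\bs a}^\top R\big)\,\Xi
=-\diag\{{\bs a}\}\,R\,(I-K)\,\Xi;
\end{align*}
the right-hand forms follow from $\Phi-A=\diag\{{\bs a}\}RK$, which is
\eqref{eq:K}. As $\det(I-KD)=\det(I-DK)$, the matrix $\Omega_1$ is
invertible at the true moments for every $\beta>0$. Also,
$\Omega_1^{-1}\Omega_2$ is the matrix $Q$ in \eqref{eq:sol}, because
$(I-KD)\,\Xi\,(I-K)$ and $(I-K)\,\Xi\,(I-DK)$ both equal
$(I-K)\,\Xi\,(I-K)+K-K^2$. \hfill$\Diamond$
\end{remark}

\begin{remark}
The network need not start in stationarity. Start it with finitely many
customers, with finite remaining service times, and feed it the points of
$\Pi$ after time $0$. It coincides with the stationary network once the
initial customers of both have left. Only finitely many observations
change, so Theorem~\ref{thm} still holds. \hfill$\Diamond$
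\end{remark}

\section{Concluding remarks}\label{sec:concl}

Steps (i) and (ii) do not use that the service-time laws are known. They
give a strongly consistent estimator of any quantity that is a continuous
function of the two moments. As an example, let $G_i$ be exponential with
unknown rate $\mu_i$ and let $q_{ii}=0$, a case whose consistency analysis
is left open in \cite[\S5.1]{GMRW}. Then $R=D$, so Proposition~\ref{P1} and
Lemma~\ref{L1} give
\[
P=\diag\{{\bs a}_0\}^{-1}\big(A_0-{\bs a}_0{\bs a}_0^\top\big),\qquad
\beta\,(P^{-1}-I)=\diag\{{\bs\mu}\}(I-Q_0).
\]
The diagonal of the last matrix is ${\bs\mu}$, after which $Q_0$ and
${\bs\lambda}_0=(I-Q_0^\top)\diag\{{\bs\mu}\}{\bs a}_0$ follow.
Substituting $({\bs a}_m,A_m)$ therefore estimates all three consistently.
We have not treated identifiability for general service-time families or
for unknown observation probabilities \cite[\S\S5--6]{GMRW}.

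\end{document}
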